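# Testing for Global Network Structure with Many Communities: The Sharp Threshold and the Optimality of Triangle Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when communities can be detected in a degree-corrected block model whose number of communities $k$ grows with the number of nodes $n$. For comparable connection probabilities $a$ and $b$, the Erdős–Zuckerberg (EZ) test of Gao and Lafferty succeeds when $n(a-b)^2/(a+b)\gg k^{4/3}$. We show that the true threshold is of order $k\log k$, and we find its constant, which involves a weak $L^2$ norm of the degree parameters. A scan test with no tuning parameters attains it. We also locate the threshold when $a/b\to\infty$. Below the threshold, the likelihood ratio is asymptotically a function of the EZ statistic alone. When that statistic has a finite positive limiting mean, the EZ test is asymptotically most powerful if the densest subgraph of a typical community has fewer than three edges per node, and it is beaten by a consistent test if that subgraph has more. We also extend the EZ central limit theorem from edge densities $o(n^{-2/3})$ to $o(n^{-1/2})$, with no restriction on $a/b$.

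## 1. Introduction

Before a network is divided into communities, one should ask whether it has any. The question is delicate because unequal degrees can imitate clustering. The degree-corrected block model (DCBM) separates the two effects (Karrer and Newman, 2011). Each node has a weight $W$ and one of $k$ labels. Two nodes are joined with probability equal to the product of their weights, times $a$ if their labels agree and times $b$ otherwise.

Gao and Lafferty (2017) found that the frequencies of edges, vees and triangles suffice for a test. When $n^{-1}\ll a\asymp b\ll n^{-2/3}$, their EZ statistic is asymptotically normal, and its power tends to one if $n(a-b)^2/(a+b)\gg k^{4/3}$. They compare this with a lower bound of order $k\log k$ for the ordinary block model, and they name lower bounds as a direction for further work.

In this paper we close the gap, including the constant. If $k\to\infty$, $a/b\to1$ and $\mathbb EW^2=1$, the threshold is
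$$
\frac{n(a-b)^2}{a+b}=\frac{2k\log k}{\Gamma},\qquad \Gamma=\sup_{t\ge0}\frac{\mathbb E[W;\,W\ge t]^2}{\mathbb P(W\ge t)}, \tag{1.1}
$$
where $0/0=0$. Above it, a test that knows none of the parameters is consistent. Below it, a test that knows every parameter and every weight does no better than guessing. We also treat arbitrary ratios $a/b$. This reveals a regime in which the EZ test is exactly optimal among all tests, and we find the boundary of that regime.

Earlier optimality results for global testing mostly concern fixed $k$. Jin, Ke and Luo (2018, 2021) develop graphlet and signed polygon tests. The latter allow mixed memberships and denser graphs than the EZ test, and they attain the optimal rate for fixed $k$. Without degree correction, the limiting likelihood ratio for fixed $k$ involves cycles of every length (Mossel, Neeman and Sly, 2015; Banerjee and Ma, 2017; Mossel, Sly and Sohn, 2024). For fixed $k$ and bounded degrees, Banks, Moore, Neeman and Netrapalli (2016) give upper and lower bounds of order $k\log k$, which differ by a factor of about two when $a/b$ is near one. For $W\equiv1$ and $a=O(b)$, our threshold is the large-$k$ form of their upper bound. Banks et al. (2018) remove a similar gap in a Gaussian model by conditioning, letting $k\to\infty$ after $n$. For growing $k$, Chin, Mossel, Sohn and Wein (2025) study recovery in the ordinary block model and show that triangles detect communities far below the recovery threshold.

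Several of our ideas come from neighboring problems. Scan tests and truncated second moments give sharp results for a single planted community (Arias-Castro and Verzelen, 2014; Bogerd et al., 2021). The constant $\Gamma$ is a population version of the "most informative subgraph" criterion of Bogerd et al. The idea that a densest subgraph can set a detection threshold is due to Ding and Du (2023), for correlated random graphs. The new difficulty here is that all $k$ communities are present at once. Their joint contribution to the second moment must be computed to within a factor $1+o(1)$ while $k$ grows with $n$. We do this by reducing it to a Potts model with $k^2$ colors and applying the expansion of Fortuin and Kasteleyn (1972).

Section 2 defines the tests and states the results, and Section 3 gives two examples. All proofs are in the appendix.

## 2. The Erdős–Zuckerberg Test and the Detection Threshold

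Let the labels $Z_1,\dots,Z_n$ be independent and uniform on $[k]$, and let $C_j=\{i:Z_i=j\}$. Independently, let $W_1,\dots,W_n$ be independent copies of a variable $W\ge0$. Given these, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means
$$
\theta_{ij}=\begin{cases}aW_iW_j,&Z_i=Z_j,\\ bW_iW_j,&Z_i\ne Z_j.\end{cases}
$$
The parameters $a,b,k$ and the law of $W$ may depend on $n$. If $k=1$ we put $b=a$. Define
$$
p=\frac{a+(k-1)b}{k},\qquad \delta_n=\frac{(k-1)(a-b)^3}{\sqrt6}\left(\frac{n}{k^2p}\right)^{3/2}.
$$
Throughout, $M$ is a constant and
$$
\mathbb EW^2=1,\qquad \mathbb EW^4\le M,\qquad np\to\infty. \tag{2.1}
$$
So that the model makes sense, we assume $(a\vee b)\max_iW_i^2\le1$ with probability tending to one (abbreviated w.h.p.). On the complementary event, $\theta_{ij}$ is capped at one.

### 2.1 The EZ test

Let $N_E$, $N_V$ and $N_T$ count edges, vees (paths with two edges, not necessarily induced) and triangles. Put $\hat E=N_E/\binom n2$, $\hat V=N_V/(3\binom n3)$ and $\hat T=N_T/\binom n3$. The EZ statistic is
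$$
T_{ez}=2\sqrt{\tbinom n3}\left(\sqrt{\hat T}-(\hat V/\hat E)^{3/2}\right).
$$

**Theorem 2.1.** *Assume $p\ll n^{-1/2}$. If $\delta_n\to\delta\in\mathbb R$, then $T_{ez}\rightsquigarrow N(\delta,1)$. The same limit holds for $\binom n3^{1/2}\big(\hat T-(\hat V/\hat E)^3\big)$ divided by either $\hat T^{1/2}$ or $(\hat V/\hat E)^{3/2}$. If $|\delta_n|\to\infty$, then $|T_{ez}|\to\infty$ in probability.*

This contains Theorems 2.2 and 2.3 of Gao and Lafferty (2017), which require $a\asymp b\ll n^{-2/3}$. Both extensions are needed below. The regime in which the EZ test is optimal has $a\gg b$, and it includes densities up to $o(n^{-1/2})$.

### 2.2 A scan test

For $S\subset[n]$, let $e(S)$ be the number of edges inside $S$, and let $\mathrm{vol}(S)$ be the sum of the degrees of its nodes. Define
$$
\hat\mu(S)=\frac{\mathrm{vol}(S)^2}{2\,\mathrm{vol}([n])},\qquad D(x,y)=x\log\frac xy-x+y,\qquad \mathrm{pen}(s)=\log\binom ns+4\log n .
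$$
The *scan test* rejects if the graph has an edge and some nonempty $S$ satisfies
$$
\sqrt{D(e(S),\hat\mu(S))}>\sqrt{\mathrm{pen}(|S|)}+1. \tag{2.2}
$$
The quantity $D(e(S),\hat\mu(S))$ is one term of the two-block profile likelihood of Karrer and Newman (2011). The size of the test is controlled with no condition on the degrees.

**Proposition 2.2.** *Suppose the edges are independent with probabilities $y_iy_j$, where $y\in[0,1]^n$ is arbitrary. Then the scan test rejects with probability at most $C/n$, for an absolute constant $C$.*

### 2.3 Optimal power

We now assume
$$
k\to\infty,\qquad \frac{(a\vee b)^2}{p}\max_iW_i^2\to0\ \text{ in probability}. \tag{2.3}
$$
Since $\max_iW_i^2=O_P(\sqrt n)$, the second condition holds whenever $a\asymp b\ll n^{-1/2}$. In particular it holds in the whole range considered by Gao and Lafferty. For bounded weights and $a\asymp b$, it says only that $p\to0$.

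Every sequence of models has a subsequence with $a=O(b)$ or with $a/b\to\infty$, and we assume that one of these holds. Let $\varrho_n$ be a median of $\max_{\emptyset\ne S\subset C_1}e(S)/|S|$, the largest number of edges per node in a subgraph of one community. The maximum is zero if $C_1$ is empty. With $\Gamma$ as in (1.1), define
$$
\Lambda_n=\begin{cases}\dfrac{n\,\Gamma\,D(a,p)}{2k\log k},& a=O(b),\\[3mm] \dfrac{\varrho_n\log(a/p)}{\log k},& a/b\to\infty.\end{cases} \tag{2.4}
$$
In both cases, $\Lambda_n$ compares the evidence per node in the best subset of a community with the cost $\log k$ of selecting a node.

Let $\mathbb P$ be the joint law of the weights and the graph under the DCBM. Let $\mathbb Q$ be their joint law under the null model $\theta_{ij}=pW_iW_j$, and let $L$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$. Lower bounds for this pair therefore apply even to tests that observe the weights. Write $\Phi$ for the standard normal distribution function and $z_\alpha$ for its upper $\alpha$ quantile. The following is our main result.

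**Theorem 2.3.** *Assume (2.3).*

1. *If $\limsup\Lambda_n<1$ and $\delta_n\to0$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.*
2. *If $\limsup\Lambda_n<1$ and $\delta_n\to\delta\in\mathbb R\setminus\{0\}$, then $\delta>0$, $p\ll n^{-1/2}$, and*
$$\log L=\delta\,T_{ez}-\delta^2/2+o_{\mathbb Q}(1).$$
*Hence the largest limiting power at asymptotic level $\alpha\in(0,1)$ is $\Phi(\delta-z_\alpha)$, and the test that rejects when $T_{ez}>z_\alpha$ attains it.*
3. *If $\liminf\Lambda_n>1$, and either $a=O(b)$ or $\delta_n=O(1)$, then the power of the scan test tends to one.*
4. *If $|\delta_n|\to\infty$, then the power of the two-sided EZ test tends to one when $p\ll n^{-1/2}$, and that of the scan test tends to one when $p\gtrsim n^{-1/2}$.*

Thus, away from the boundary $\Lambda_n=1$, consistent detection is possible exactly when $\Lambda_n>1$ or $|\delta_n|\to\infty$.

If $a=O(b)$, then bounded $\Lambda_n$ forces $\delta_n\to0$, so the optimal power jumps from $\alpha$ to one at $\Lambda_n=1$. If moreover $a/b\to1$, then $D(a,p)\sim(a-b)^2/(a+b)$, which gives (1.1). Between the scales $k\log k$ and $k^{4/3}$, the EZ test of Theorem 2.1 has trivial power while the scan test is consistent.

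In the setting of the central limit theorem, the boundary takes a simple form.

**Corollary 2.4.** *Assume (2.3) and $\delta_n\to\delta\in(0,\infty)$. If $\limsup\varrho_n<3$, the one-sided EZ test is asymptotically most powerful. If $\liminf\varrho_n>3$, both error probabilities of the scan test tend to zero.*

### 2.4 The boundary for stochastic block models

Let $W\equiv1$ and $na/k\to c\in(0,\infty)$. The largest number of edges per node in a subgraph of $G(N,c/N)$ converges in probability to a constant $\varrho(c)$ (Anantharam and Salez, 2016). The function $\varrho$ is continuous, equals one on $(0,1]$, and is strictly increasing on $[1,\infty)$ (Ding and Du, 2023, Section 2.1). A monotone coupling therefore gives $\varrho_n\to\varrho(c)$.

The boundary in Corollary 2.4 is then the unique $c_*$ with $\varrho(c_*)=3$. This is the threshold for 3-orientability of a random graph, $c_*\approx5.755$ (Cain, Sanders and Wormald, 2007; Fernholz and Ramachandran, 2007).

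## 3. Examples

### 3.1 Exponential weights

Let $\sqrt2\,W$ be standard exponential, and let $a=2b$ and $k=\lfloor n^{1/5}\rfloor$. Then $\Gamma=\max_t(1+t)^2e^{-t}/2=2/e$. This lies strictly between $(\mathbb EW)^2=1/2$ and $\mathbb EW^2=1$. The best set to scan is the fraction $1/e$ of a community with the largest weights. Detection becomes possible at
$$nb=\frac{e}{2\log2-1}\,k\log k\approx7.04\,k\log k,$$
which is of order $n^{1/5}\log n$. The EZ test needs $nb\gg n^{4/15}$.

### 3.2 Sparse communities in a denser background

Let $W\equiv1$, $1\ll k\ll n^{3/4}$, $a=ck/n$ and $b=a/(uk^{1/3})$, for constants $c,u>0$. Then (2.3) holds and $\delta=(cu)^{3/2}/\sqrt6$. The one-sided EZ test has limiting power $\Phi(\delta-z_\alpha)$ for every $c$. For $c<c_*$ no test does better. For $c>c_*$ the scan test has limiting power one, however small $u$ is.

## 4. Summary

With many communities, detection is governed by two quantities. The first, $\delta_n$, measures the excess of triangles. The second, $\Lambda_n$, measures whether part of a single community stands out among all sets of its size. When $\Lambda_n<1$ and $\delta_n$ is bounded, the EZ statistic carries all the information available for testing.

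Three questions remain open. The scan takes exponential time, and we do not know whether a polynomial-time test improves on the $k^{4/3}$ scaling. We have not studied the critical window $\Lambda_n\to1$. Finally, Theorem 2.3 says nothing about models outside (2.3), such as those with bounded $k$ or with very small, dense communities.

## Appendix A. Proofs

Section A.1 derives the results from five lemmas. These are proved in Section A.2, using three propositions from Section A.3. All conclusions of the theorems are limits, so we pass to subsequences freely. We write
$$
m=\frac nk,\quad r=\frac ap,\quad c=ma,\quad \lambda=\frac{a-b}{kp},\quad \beta=\frac{(a-b)^2}{p},\quad \nu=m\beta,
$$
and also $p_{ij}=pW_iW_j$, $W(S)=\sum_{i\in S}W_i$ and $h(y)=D(y,1)$. Note that $|\lambda|\le1$, $r\le k$ and $r-1=(k-1)\lambda$. Hölder's inequality gives $1/M\le(\mathbb EW)^2\le\Gamma\le1$.

### A.1 Proofs of Main Results

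Put $s_l=\sum_iW_i^l$ and $d=ps_2$. Call a deterministic sequence of weight vectors *regular* if $s_2\sim n$, $s_4=O(n)$ and $(a\vee b)\max_iW_i^2\le1$. For such a sequence, $s_1\asymp s_3\asymp n$ by Hölder's inequality, and $d\sim np$. The next two lemmas are conditional on regular weights and assume $p\ll n^{-1/2}$, that is, $d^2\ll n$.

**Lemma A.1.** *The statistic $R=\binom n3(\hat V/\hat E)^3$ satisfies $R=d^3/6+o_P(d^{3/2})$.*

**Lemma A.2.** *If $\delta_n\to\delta\in\mathbb R$, then $(N_T-d^3/6)/\sqrt{d^3/6}\rightsquigarrow N(\delta,1)$. If $|\delta_n|\to\infty$, the same quantity equals $\delta_n(1+o_P(1))$.*

**Proof of Theorem 2.1.** By (2.1), $s_2/n\to1$ in probability and $s_4=O_P(n)$. It therefore suffices to argue conditionally on regular weights. The three statistics are
$$2(\sqrt{N_T}-\sqrt R),\qquad (N_T-R)/\sqrt{N_T},\qquad (N_T-R)/\sqrt R .$$
For finite $\delta$, both $N_T$ and $R$ equal $(1+o_P(1))d^3/6$, and the two lemmas give the limits. If $|\delta_n|\to\infty$, then $|N_T-R|/\sqrt R\to\infty$ and $R\to\infty$ in probability. Since
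$$|T_{ez}|\ge\frac{2|N_T-R|}{2\sqrt R+\sqrt{|N_T-R|}},$$
we get $|T_{ez}|\to\infty$. ∎

**Proof of Proposition 2.2.** Take $n\ge3$ and fix $S$. Let $X_1,X_2,X_3$ count the edges inside $S$, inside $S^c$, and between the two sets. These counts are independent. Call their means $\mu_1,\mu_2,\mu_3$, and consider
$$
f(u,v)=D(X_1,u^2/2)+D(X_2,v^2/2)+D(X_3,uv),\qquad u,v\ge 0.
$$
Up to a constant, $f$ equals $(u+v)^2/2-\mathrm{vol}(S)\log u-\mathrm{vol}(S^c)\log v$. Its minimizer has $u^2/2=\hat\mu(S)$. As $D\ge0$, we have $D(e(S),\hat\mu(S))\le f(u,v)$ for all $u,v$.

Take $u=\sum_Sy_i$ and $v=\sum_{S^c}y_i$. Then $uv=\mu_3$ and $u^2/2=\mu_1+\Delta$, where $\Delta=\frac12\sum_Sy_i^2\le u/2$. Thus $\Delta^2\le(\mu_1+\Delta)/2$. Using $\log(1+x)\ge x/(1+x)$ and $(\mu-X)_+^2\le2\mu D(X,\mu)$, we obtain
$$
D(X_1,\mu_1+\Delta)-D(X_1,\mu_1)\le\frac{\Delta(\Delta+\mu_1-X_1)}{\mu_1+\Delta}\le\frac12+\sqrt{D(X_1,\mu_1)}.
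$$
If $\mu_1=0$, then $X_1=0$ and the difference is $\Delta\le1/2$. The same bound holds for $X_2$. With $Y=\sum_lD(X_l,\mu_l)$, it follows that $D(e(S),\hat\mu(S))\le(\sqrt Y+1)^2$.

Chernoff's bound gives $\mathbb P(D(X_l,\mu_l)\ge t)\le2e^{-t}$. If $Y>t\ge3$, there are nonnegative integers $t_l\le D(X_l,\mu_l)$ with sum $\lceil t-3\rceil$. There are at most $t^2$ such triples, so $\mathbb P(Y>t)\le8e^3t^2e^{-t}$. Take $t=\mathrm{pen}(|S|)\le3n$ and sum over $S$. The total is at most $72e^3/n$. ∎

From now on we assume (2.3). Then
$$\delta_n^2=(1+o(1))\,\frac{\nu^3}{6k},$$
so bounded $\delta_n$ means $\nu=O(k^{1/3})$. There is a deterministic sequence $\zeta\to0$ such that w.h.p.
$$
\frac{(a\vee b)^2}{p}\max_iW_i^2\le\zeta,\qquad |s_2/n-1|\le\zeta. \tag{A.1}
$$
On this event $\beta W_i^2$, $p_{ij}$ and $\theta_{ij}$ are all at most $\zeta$. In particular $a,b,\beta\to0$.

Let $\Lambda_n^0=m\Gamma D(a,p)/(2\log k)$ denote the first expression in (2.4), whatever the ratio $a/b$. The two cases have the following orders.

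- If $a=O(b)$, then $r=O(1)$ and $\Lambda_n=\Lambda_n^0\asymp\nu/\log k$.
- If $a/b\to\infty$, then $r\to\infty$ and $\nu\sim cr$. With $\rho_0=\log k/\log r\ge1$, we have $\Lambda_n=\varrho_n/\rho_0$ and $\Lambda_n^0\asymp c/\rho_0$.

**Lemma A.3.** *(a) If $c\to\infty$, then $\varrho_n\gtrsim c$. If $c\to0$, then $\varrho_n\le1$ eventually.*

*(b) Suppose $|\delta_n|$ is bounded away from zero. Then every subsequence has a further subsequence along which one of the following holds: both $\Lambda_n$ and $\Lambda_n^0$ tend to infinity; or $a/b\to\infty$, $c=O(1)$ and $np^2\to0$.*

**Lemma A.4.** *The power of the scan test tends to one (a) if $\liminf\Lambda_n^0>1$, and (b) if $a/b\to\infty$, $\delta_n=O(1)$ and $\liminf\Lambda_n>1$.*

**Lemma A.5.** *Suppose $\limsup\Lambda_n<1$ and $\delta_n\to\delta\in\mathbb R$. After passing to a subsequence, there are variables $0\le\tilde L\le L$ with $\mathbb E_{\mathbb Q}\tilde L\to1$ and $\mathbb E_{\mathbb Q}\tilde L^2\le e^{\delta^2}+o(1)$.*

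**Proof of Theorem 2.3.** In part 1, Lemma A.5 gives $\mathbb E_{\mathbb Q}(\tilde L-1)^2\to0$. Hence $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-L)_+\le\mathbb E_{\mathbb Q}|1-\tilde L|\to0$.

In part 2, Lemma A.3(b) gives $a/b\to\infty$ and $p\ll n^{-1/2}$. So $\delta>0$, and Theorem 2.1 applies under both $\mathbb P$ and $\mathbb Q$. We finish with the projection argument of Janson (1995). Let $f_B(t)=e^{\delta t-\delta^2/2}\wedge B$, and let $\gamma$ be standard normal. Since $\mathbb E_{\mathbb Q}[\tilde Lf_B(T_{ez})]=\mathbb E_{\mathbb P}f_B(T_{ez})+o(1)$,
$$
\limsup_n\mathbb E_{\mathbb Q}\big(\tilde L-f_B(T_{ez})\big)^2\le e^{\delta^2}-2\,\mathbb Ef_B(\gamma+\delta)+\mathbb Ef_B(\gamma)^2 .
$$
Both expectations on the right tend to $e^{\delta^2}$ as $B\to\infty$. Also $T_{ez}$ is tight and $\mathbb E_{\mathbb Q}(L-\tilde L)\to0$. This proves the expansion of $\log L$. The statement on power follows from the Neyman–Pearson lemma.

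Part 3 is Lemma A.4. The first claim of part 4 is in Theorem 2.1. For the second, Lemma A.3(b) gives $\Lambda_n^0\to\infty$, and Lemma A.4(a) applies. ∎

**Proof of Corollary 2.4.** Here $a>b$ and $k^{1/3}\asymp\nu\le cr$. We may assume that $c$ converges in $[0,\infty]$. If the limit is infinite, then $\varrho_n\to\infty$ and $\Lambda_n\to\infty$ by Lemma A.3. Otherwise $r\to\infty$, so $a/b\to\infty$ and $cr\asymp k^{1/3}$. If the limit is positive, then $r\asymp k^{1/3}$ and $\Lambda_n=(1/3+o(1))\varrho_n$. If it is zero, then $\varrho_n\le1$ and $r^2=crk/(np)=o(k^{4/3})$, so $\Lambda_n\le2/3$ eventually. In each case the claim follows from Theorem 2.3 and Proposition 2.2. ∎

### A.2 Proofs of Auxiliary Results

In the first two proofs the weights are fixed and regular, and (2.3) is not used. Write $\theta_{ij}=p_{ij}(1+\lambda U_{ij})$, where $U_{ij}=k\mathbf 1\{Z_i=Z_j\}-1$. For distinct $i,j,l$,
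$$
\mathbb E[U_{ij}\mid Z_i]=0,\qquad \mathbb E[U_{il}U_{lj}\mid Z_i,Z_j]=U_{ij},\qquad \mathbb EU_{ij}^2=k-1. \tag{A.2}
$$
Hence a given forest is present with probability $\prod p_{ij}$, the product being over its edges. A given graph with exactly one cycle, of length $l$, is present with probability $(1+(k-1)\lambda^l)\prod p_{ij}$.

Put $\kappa=(k-1)\lambda^3$. Then $\kappa d^{3/2}=(1+o(1))\sqrt6\,\delta_n$ and $|\kappa|\le(a\vee b)/p=O(n/d)$.

**Proof of Lemma A.1.** We have
$$\mathbb EN_E=\tfrac12ps_1^2\,(1+O(1/n)),\qquad \mathbb EN_V=\tfrac12p^2s_2s_1^2\,(1+O(1/n)).$$
Edges are pairwise independent, so $\mathrm{Var}\,N_E=O(nd)$.

Two vees with a common edge form a vee, a three-edge path, a three-edge star or a triangle. Such pairs contribute $O(nd^3+|\kappa|d^3)$ to $\mathrm{Var}\,N_V$. Two edge-disjoint vees are uncorrelated unless they form a 4-cycle or a triangle with a pendant edge. In that case their covariance is at most $|\kappa|\prod p_{ij}$ in absolute value, for a total of $O(|\kappa|d^4)$. Thus $\mathrm{Var}\,N_V=O(nd^3)$.

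It follows that $N_V/N_E=d\,(1+O_P((nd)^{-1/2}))$. Therefore
$$R=\tfrac16(N_V/N_E)^3(1+O(1/n))=d^3/6+O_P(d^{5/2}n^{-1/2}),$$
and $d^{5/2}n^{-1/2}=o(d^{3/2})$. ∎

**Proof of Lemma A.2.** For a triple of nodes $\alpha$, let $I_\alpha$ indicate that it forms a triangle, and put $\pi_\alpha=\mathbb E[I_\alpha\mid Z]$. Write $\alpha\sim\alpha'$ if two triples share exactly two nodes. If they share at most one, then $(I_\alpha,\pi_\alpha)$ and $(I_{\alpha'},\pi_{\alpha'})$ are independent, by the symmetry of the labels. The mean is
$$\mathbb EN_T=(1+\kappa)\,\frac{d^3}6\,(1+O(1/n)).$$

Let $J=\sum_{\alpha\sim\alpha'}\mathbb EI_\alpha I_{\alpha'}$, summed over ordered pairs. Condition on the labels of the shared nodes, and use (A.2), $\sum_lp_{il}p_{lj}\le d\,p_{ij}$ and $\theta_{ij}\le1$. This gives
$$
J\le\sum_{i<j}d^2p_{ij}^2\,\mathbb E\big[\theta_{ij}(1+\lambda^2U_{ij})^2\big]\le d^2p^3s_3^2+(k-1)\lambda^4d^4=o(d^3)+O(|\delta_n|^{4/3}d^2).
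$$
In the last step we used $d^2\ll n$ and $(k-1)\lambda^4\le|\kappa|^{4/3}$. If $|\delta_n|\to\infty$, then $\mathrm{Var}\,N_T\le\mathbb EN_T+J=o(\delta_n^2d^3)$, and Chebyshev's inequality proves the second claim.

Now let $\delta_n\to\delta$. We first show that $\sum_\alpha\mathbb E\pi_\alpha^2=o(d^3)$. We have $b\le2p$ and $p\max_iW_i^2=O(p\sqrt n)=o(1)$. If $a\le2b$, then $\pi_\alpha=o(1)$ uniformly, which suffices. If $a>2b$, the same is true of all triples whose labels are not all equal. The remaining triples contribute at most $a^3s_2^3/k^2=O(\kappa d^3)=O(d^{3/2})$.

Put $\mu=\sum_\alpha\pi_\alpha$. Since $\pi_\alpha\pi_{\alpha'}\le\mathbb E[I_\alpha I_{\alpha'}\mid Z]$, we have $\mathrm{Var}\,\mu\le\sum_\alpha\mathbb E\pi_\alpha^2+J=o(d^3)$. Hence
$$\mu=d^3/6+\delta\sqrt{d^3/6}+o_P(d^{3/2}).$$
Given $Z$, the relation $\sim$ is a dependency graph for the $I_\alpha$. The Chen–Stein bound (Janson, Łuczak and Ruciński, 2000, Theorem 6.23) states that the total variation distance between the conditional law of $N_T$ and Poisson$(\mu)$ is at most
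$$
\frac1\mu\Big(\sum_\alpha\pi_\alpha^2+\sum_{\alpha\sim\alpha'}\big(\pi_\alpha\pi_{\alpha'}+\mathbb E[I_\alpha I_{\alpha'}\mid Z]\big)\Big).
$$
This is $o_P(1)$. Since $\mu\to\infty$ in probability, $(N_T-\mu)/\sqrt\mu\rightsquigarrow N(0,1)$, and the first claim follows. ∎

**Proof of Lemma A.3.** (a) If $c\to\infty$, then $m\to\infty$, and Chebyshev's inequality gives $e(C_1)/|C_1|=(1+o_P(1))\,c(\mathbb EW)^2/2$. If $c\to0$, the expected number of cycles in $C_1$ is at most $\sum_{l\ge3}c^l\to0$, so $C_1$ induces a forest w.h.p.

(b) We have $\nu\gtrsim k^{1/3}$. If $a=O(b)$, then $\Lambda_n=\Lambda_n^0\asymp\nu/\log k\to\infty$. Now let $a/b\to\infty$. If $c\to\infty$, then $c\vee r\gtrsim k^{1/6}$ gives $\Lambda_n^0\asymp c\log r/\log k\to\infty$, and $\Lambda_n\gtrsim\Lambda_n^0$ by (a). If $c=O(1)$, then
$$np^2=\frac{c^2k^2}{r^2n}\sim\frac{\beta c^4k}{\nu^3}\to0.\qquad∎$$

**Proof of Lemma A.4.** We use two estimates. Edges are pairwise independent given the weights, so
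$$\mathrm{vol}([n])=pW([n])^2\big(1+O_P((n^2p)^{-1/2})\big).$$
If $m\to\infty$, then $\log n=\log m+\log k=o(m\log k)$, so uniformly in $s$,
$$
\mathrm{pen}(s)\le s\log k+m+4\log n=s\log k+o(m\log k). \tag{A.3}
$$

(a) Since $D(a,p)\le p(r-1)^2\le\beta\to0$, we have $pm(r-1)^2\ge2\log k$ eventually, and $m\to\infty$. Choose $t$ so that $x=\mathbb P(W\ge t)$ and $\omega=\mathbb E[W;W\ge t]$ satisfy $\omega^2/x\sim\Gamma$. Hölder's inequality gives $\omega^2/x\le\sqrt{Mx}$, so $x\asymp\omega\asymp1$. Let $S=\{i\in C_1:W_i\ge t\}$. Then $|S|\sim xm$ and $W(S)\sim\omega m$ in probability, and $\sum_SW_i^2=O_P(m)$.

Given the weights and labels, $\mathrm{vol}(S)$ has mean
$$
W(S)\Big(pW([n])+(a-b)\big(W(C_1)-W([n])/k\big)\Big)-a\sum_{i\in S}W_i^2,
$$
and its variance is at most twice its mean. Also $W(C_1)-W([n])/k=O_P(\sqrt m)$. So $\mathrm{vol}(S)$ equals $pW(S)W([n])$ up to a relative error
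$$O_P\big(|\lambda|m^{-1/2}+r/n+(mnp)^{-1/2}\big).$$
This is $o_P(\eta)$ with $\eta=1\wedge|r-1|$, because $|\lambda|\le\eta$, $r/n\le1/m$ and $|r-1|\gg(pm)^{-1/2}\ge1/n$. Therefore $\hat\mu(S)=\frac12pW(S)^2(1+o_P(\eta))$.

Next,
$$e(S)=\tfrac12aW(S)^2+O_P(m\sqrt a)=\tfrac12pW(S)^2\Big(r+O_P\big(\sqrt{r/(pm^2)}\big)\Big).$$
The last error is $o_P(|r-1|)$. For $r\le2$ this follows from $pm(r-1)^2\to\infty$. For $r>2$ we have $r/(pm^2(r-1)^2)\le4/(cm)$, and $c\ge2$ because $2\log k\le mD(a,p)\le c\log k$.

Thus $e(S)/\hat\mu(S)-1=(r-1)(1+o_P(1))$. The function $h$ behaves like $(y-1)^2/2$ at one and like $y\log y$ at infinity. It is positive and continuous elsewhere on $[0,\infty)$. Consequently
$$
D(e(S),\hat\mu(S))=(1+o_P(1))\,\tfrac12\omega^2m^2D(a,p)=(1+o_P(1))\,\Lambda_n^0\,|S|\log k .
$$
By (A.3), the set $S$ satisfies (2.2) w.h.p.

(b) Fix $\epsilon>0$ with $\Lambda_n>1+3\epsilon$ eventually. By (a) we may assume $c=O(\rho_0)$. Since $\varrho_n>1$, Lemma A.3(a) gives $c\gtrsim1$. Hence $m\to\infty$ and $r=O(\nu)=O(k^{1/3})$. So $\rho=(1+3\epsilon)\rho_0$ satisfies $5/2\le\rho\le\varrho_n$.

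With probability at least $1/2$, some nonempty $S\subset C_1$ has $e(S)\ge\rho|S|$. With probability at least $7/8$ we have $\sum_{C_1}W_i^4\le8Mm$, and then $\sum_SW_i^2\le\sqrt{8Mm|S|}$ for every $S\subset C_1$. Apply Proposition A.7(a), noting that $|C_1|\le 2m$ w.h.p. and that $\sum_{1\le s\le x_0m}(s/m)^{s/8}\to0$. With probability at least $1/4$, there is then a set $S\subset C_1$ with $|S|>x_0m$ and $e(S)\ge\rho|S|$.

Since $\mathbb Ee(C_1)\le cm/2$, Markov's inequality now gives $c\gtrsim\rho_0$. Hence $\nu\gtrsim\log k$, and Proposition A.7(b) applies with $\rho'=(1+2\epsilon)\rho_0$. We have shown that $\Psi_1\ge\epsilon x_0\rho_0m$ with probability at least $1/4$. So w.h.p. some $S\subset C_1$ has
$$e(S)\ge\rho_0\big((1+2\epsilon)|S|+\epsilon x_0m/2\big).$$
As $\mathbb E\,\mathrm{vol}(C_1)\le mnp$, we have $\hat\mu(S)\le\hat\mu(C_1)=O_P(cm/r)=O_P(e(S)/r)$. Therefore
$$
D(e(S),\hat\mu(S))\ge(1-o_P(1))\,e(S)\log r\ge(1-o_P(1))\big((1+2\epsilon)|S|+\epsilon x_0m/2\big)\log k .
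$$
By (A.3), this set satisfies (2.2) w.h.p. ∎

For the lower bound, put $\sigma(S)=\beta\sum_{i\in S}W_i^2$, $x_S=|S|/m$ and $M_1=4+4M$. Call $S$ *light* if $\sigma(S)\le\frac1{10}\log k$, and *heavy* otherwise. Call $S$ *admissible* if it is heavy and
$$
\sigma(S)\le M_1\nu\,(1\wedge\sqrt{x_S}). \tag{A.4}
$$
On the event (A.1), every admissible set satisfies
$$
|S|\ge s_*:=\frac{\log k}{10\zeta},\qquad x_S\ge\Big(\frac{\log k}{10M_1\nu}\Big)^2. \tag{A.5}
$$
Let $L_S$ be the likelihood ratio of the edges inside $S$, with probabilities $aW_iW_j$ against $p_{ij}$.

**Proof of Lemma A.5.** *Step 1: truncation.* Put $X_{ij}=\mathbf 1\{Z_i=Z_j\}$, $\bar X_{ij}=X_{ij}-1/k$ and $\beta_{ij}=\beta W_iW_j/(1-p_{ij})$. On (A.1), for large $n$, we have $\sum_{i<j}\beta_{ij}^2\le k^2\nu^2$. The $\bar X_{ij}$ are uncorrelated, so $k^{-1}\sum_{i<j}\beta_{ij}\bar X_{ij}$ has conditional variance at most $\nu^2/k=O(k^{-1/3})$.

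Let $\mathcal G$ be the event that (A.1) holds, that
$$
\Big|\frac1k\sum_{i<j}\beta_{ij}\bar X_{ij}\Big|\le k^{-1/12}, \tag{A.6}
$$
and that every heavy subset $S$ of a community is admissible and satisfies the event $\mathcal E_S$ of Proposition A.8. By Chebyshev's inequality and Propositions A.6(a) and A.8(a), $\mathcal G$ holds w.h.p. under the DCBM.

Let $L_Z$ be the likelihood ratio given the labels, and set $\tilde L=\mathbb E_Z[L_Z\mathbf 1_{\mathcal G}]$. Then $0\le\tilde L\le L$ and $\mathbb E_{\mathbb Q}\tilde L\to1$. It remains to bound the second moment, uniformly over weights that satisfy (A.1). Fix such weights.

*Step 2: reduction to a Potts model.* Let $Z'$ be an independent copy of $Z$. The *colors* $\xi_i=(Z_i,Z_i')$ are independent and uniform on $q=k^2$ values. Each color class lies in a single community for both labelings. We bound $\mathbb E_{\mathbb Q}[L_ZL_{Z'}\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}]$ by keeping only some of the constraints: (A.6) for both labelings, and admissibility and $\mathcal E_S$ for each heavy color class $S$.

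Edges are independent under $\mathbb Q$. The pairs inside a heavy class $S$ together contribute $g(S)=\mathbb E_{\mathbb Q}[L_S^2;\mathcal E_S]$. Every other pair contributes $1+\beta_{ij}\bar X_{ij}\bar X'_{ij}\ge0$.

Write
$$\bar X_{ij}\bar X_{ij}'=\mathbf 1\{\xi_i=\xi_j\}+R_{ij},\qquad R_{ij}=-\frac{\bar X_{ij}+\bar X'_{ij}}k-\frac1q,$$
and put $\tilde\beta_{ij}=\beta_{ij}e^{2\beta_{ij}/k}$. Then
$$
1+\beta_{ij}\bar X_{ij}\bar X'_{ij}\le e^{\beta_{ij}R_{ij}}\big(1+\tilde\beta_{ij}\mathbf 1\{\xi_i=\xi_j\}\big).
$$
For unequal colors this is $1+x\le e^x$. For equal colors, $t=-\beta_{ij}R_{ij}$ lies in $[0,2\beta_{ij}/k]$, and $(1+\beta_{ij}-t)e^t\le1+\beta_{ij}e^t$.

We have $q^{-1}\sum_{i<j}(\tilde\beta_{ij}-\beta_{ij})\le3\nu^2/k\to0$. Together with (A.6), this gives
$$\sum_{i<j}\beta_{ij}R_{ij}=-\frac1q\sum_{i<j}\tilde\beta_{ij}+o(1).$$
Removing from the left side the pairs inside an admissible class $S$ raises it by at most $2\beta W(S)^2/k\le2|S|\sigma(S)/k\le|S|$. The last inequality uses (A.4) and $\nu=O(k^{1/3})$.

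Now average over the colors. First specify which colors have heavy classes, and what those classes are. Prescribing the color of all nodes in $S$ has probability $q^{-|S|}$. On the set $V$ of remaining nodes, require only that the color classes within $V$ be light. We obtain
$$
\mathbb E_{\mathbb Q}\tilde L^2\le e^{o(1)}\Big(1+\sum_{S\text{ admissible}}(e/q)^{|S|}g(S)\Big)^{q}\ \max_{V\subset[n]}\Xi(V), \tag{A.7}
$$
where, with the sum and product over pairs $i<j$ in $V$,
$$
\Xi(V)=e^{-\sum\tilde\beta_{ij}/q}\ \mathbb E\Big[\prod\big(1+\tilde\beta_{ij}\mathbf 1\{\xi_i=\xi_j\}\big);\ \text{all color classes in $V$ are light}\Big].
$$

*Step 3: heavy classes.* By Proposition A.8(b) and (A.5), the sum in (A.7) is at most
$$
\sum_{s\ge s_*}\Big(\frac{en}s\cdot\frac e{k^2}\cdot\frac{k^{1-\epsilon}s}{m}\Big)^s=\sum_{s\ge s_*}(e^2k^{-\epsilon})^s=o(1/q),
$$
because $s_*\to\infty$. So the middle factor of (A.7) tends to one.

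*Step 4: light classes.* Expand the product in $\Xi(V)$ as a sum over graphs $H$ on $V$. A graph contributes only if all its components are light. Its contribution is then at most $q^{\mathrm{cyc}(H)}\prod_{ij\in H}(\tilde\beta_{ij}/q)$, where $\mathrm{cyc}$ is the number of edges, minus the number of nodes, plus the number of components.

The 2-core of $H$ has the same value of $\mathrm{cyc}$. Summing freely over the edges outside the 2-core gives a factor of at most $\prod(1+\tilde\beta_{ij}/q)$, which the exponential in $\Xi(V)$ cancels. Splitting the 2-core into components, we get
$$
\log\Xi(V)\le\sum_Fq^{1-v(F)}\prod_{ij\in F}\tilde\beta_{ij}. \tag{A.8}
$$
Here $F$ runs over connected graphs with minimum degree at least two and a light vertex set, and $v(F)$ is the number of nodes.

By (A.1), $\tilde\beta_{ij}\le y_iy_j$, where $y_i\ge0$ and $y_i^2=(1+o(1))\beta W_i^2$ uniformly. Put
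$$\tau=\frac1q\sum_iy_i^2=(1+o(1))\frac\nu k=O(k^{-2/3}).$$
The graphs with $v(F)=3$ are triangles. They contribute at most $q\tau^3/6=\delta^2+o(1)$ to (A.8).

Now fix a light set $S$ of size $v\ge4$, and put $y=\sum_Sy_i$. By the Cauchy–Schwarz inequality, $y^2\le\frac v9\log k$. Counting pairings of half-edges shows that at most $(2l-1)!!/\prod d_i!$ graphs have degrees $(d_i)$ with sum $2l$. Also $(2l-1)!!=\mathbb E\gamma^{2l}$ for a standard normal $\gamma$. So the sum of $\prod_{ij\in F}y_iy_j$ over the graphs $F$ with vertex set $S$ is at most
$$
\mathbb E\prod_{i\in S}\sum_{j\ge2}\frac{(|\gamma|y_i)^j}{j!}\le\mathbb E\big[\gamma^{2v}e^{|\gamma|y}\big]\prod_{i\in S}\frac{y_i^2}2\le\sqrt2\,(4v)^vk^{v/9}\prod_{i\in S}\frac{y_i^2}2 .
$$
The last step uses Cauchy–Schwarz, $\mathbb E\gamma^{4v}\le(4v)^{2v}$ and $\mathbb Ee^{2|\gamma|y}\le2e^{2y^2}$. Since $\sum_{|S|=v}\prod_Sy_i^2\le(q\tau)^v/v!$, the graphs with at least four nodes contribute at most
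$$
\sqrt2\,q\sum_{v\ge4}(2e\tau k^{1/9})^v=O(k^{2-20/9})\to0 .
$$
Thus $\max_V\Xi(V)\le e^{\delta^2+o(1)}$, and (A.7) completes the proof. ∎

### A.3 Proofs of Technical Results

Let $N_j(t)$ be the number of nodes $i\in C_j$ with $W_i>t$.

**Proposition A.6.** *Assume (2.3) and $\nu=O(k)$.*

*(a) W.h.p., every heavy subset of a community is admissible.*

*(b) If also $\nu\gtrsim\log k$, then $m\gg\log k$. Moreover, w.h.p., uniformly over $j$ and $S\subset C_j$,*
$$
|C_j|\le2m,\qquad\int_0^\infty\Big|\frac{N_j(t)}m-\mathbb P(W>t)\Big|\,dt=o(1),\qquad W(S)\le m\sqrt{\Gamma x_S}+o(m).
$$

**Proof.** (a) For $u\in\{0,1,\dots,k\}$, let
$$Y_{ju}=\sum_i\beta W_i^2\,\mathbf 1\{Z_i=j,\ W_i^2>u,\ \beta W_i^2\le\zeta\}.$$
Its terms are independent and lie in $[0,\zeta]$, and $\mathbb EY_{ju}\le\nu(1\wedge M/u)$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{Y_{ju}/\zeta}\le e^{2\mathbb EY_{ju}/\zeta}$. So $Y_{ju}\le2\mathbb EY_{ju}+3\zeta\log k$ except with probability $k^{-3}$. W.h.p. this holds for all $j$ and $u$.

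On (A.1), each $S\subset C_j$ satisfies $\sigma(S)\le\nu ux_S+Y_{ju}$. Take $u=0$, and for $x_S\le1$ also take $u=\lceil x_S^{-1/2}\rceil\wedge k$. This gives
$$\sigma(S)\le\nu\min\{2,(2+2M)\sqrt{x_S}\}+o(\log k).$$
For a heavy set the last term is at most $\sigma(S)/2$, and (A.4) follows.

(b) We have $m=\nu/\beta\gg\log k$. Chernoff's bound gives $\max_j|C_j|\le2m$ w.h.p. For fixed $t$ and $\eta\in(0,1)$, it also shows that $|N_j(t)/m-\mathbb P(W>t)|>\eta$ has probability at most $2e^{-\eta^2m/3}=o(1/k)$.

Apply this on a grid of mesh at most $\eta$ in a fixed interval $[0,u]$. By monotonicity, w.h.p. the integral over $[0,u]$ is at most $\eta(u+1)$ for every $j$. The proof of (a) gives $\sum_{C_j}W_i^2\le3m$, so the integral over $[u,\infty)$ is at most $4/u$. Letting $\eta\to0$ and then $u\to\infty$ proves the second claim.

For any $u>0$,
$$\mathbb E(W-u)_+\le\sqrt{\Gamma\,\mathbb P(W\ge u)}-u\,\mathbb P(W\ge u)\le\frac{\Gamma}{4u}.$$
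Hence
$$W(S)\le u|S|+\int_u^\infty N_j(t)\,dt\le m\Big(ux_S+\frac\Gamma{4u}\Big)+o(m).$$
Take $u=\sqrt{\Gamma/(4x_S)}$. ∎

**Proposition A.7.** *Assume (2.3), and let $\rho=\rho_n\ge5/2$ satisfy $c=O(\rho)$.*

*(a) For each constant $M'$ there is $x_0\in(0,1)$ with the following property. Fix weights and labels with $|C_j|\le2m$, and let $1\le s\le x_0m$. Then the probability that some $S\subset C_j$ has $|S|=s$, $\sum_SW_i^2\le M'\sqrt{ms}$ and $e(S)\ge\rho s$ is at most $(s/m)^{s/8}$.*

*(b) Suppose $\log k\lesssim\nu=O(k)$. For a sequence $\rho'>0$, let $\Psi_j=\max_{S\subset C_j}(e(S)-\rho'|S|)$, where $S$ may be empty. Then there are deterministic $\psi_n$ with $\max_j|\Psi_j-\psi_n|=o_P(\rho m)$.*

**Proof.** (a) Let $x=s/m$. For a set as described, $e(S)$ has mean $\mu\le\frac{as}2\sum_SW_i^2\le M'cs\sqrt x/2$. For small $x$, Chernoff's bound gives
$$\mathbb P(e(S)\ge\rho s)\le\Big(\frac{e\mu}{\rho s}\Big)^{\rho s}\le(C\sqrt x)^{5s/2}.$$
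There are at most $(2e/x)^s$ sets. The product is at most $(C'x^{1/4})^s$, which is at most $x^{s/8}$ for small $x$.

(b) Condition on weights and labels that satisfy (A.1) and the conclusions of Proposition A.6(b). Changing one edge changes $\Psi_j$ by at most one. So its edge-exposure martingale has increments bounded by one, and total conditional variance at most $aW(C_j)^2/2\le2cm$. By Freedman's (1975) inequality, $\Psi_j$ deviates from its conditional mean by more than $t$ with probability at most $2\exp(-t^2/(4cm+2t))$. For $t=\eta\rho m$ with $\eta>0$ fixed, this is $o(1/k)$.

The conditional mean of $\Psi_j$ depends only on the list of weights in $C_j$, and appending zeros does not change it. Let $w$ and $w'$ be any two lists satisfying Proposition A.6(b), sorted in decreasing order and padded to equal length. Then $\|w-w'\|_1$ is the $L^1$ distance between their counting functions, which is $o(m)$. The two graphs can be coupled so that the expected number of differing edges is at most
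$$a\|w-w'\|_1(\|w\|_1+\|w'\|_1)=o(cm).$$
So all these conditional means lie within $o(\rho m)$ of a single number $\psi_n$. ∎

**Proposition A.8.** *Under the assumptions of Lemma A.5, and along a subsequence, there are $\epsilon>0$ and events $\mathcal E_S$, determined by the weights and the edges inside $S$, with the following properties.*

*(a) Under the DCBM, w.h.p. $\mathcal E_S$ holds for every admissible subset $S$ of a community.*

*(b) For large $n$, conditionally on any weights satisfying (A.1), every admissible $S$ has*
$$g(S)=\mathbb E_{\mathbb Q}[L_S^2;\mathcal E_S]\le(k^{1-\epsilon}x_S)^{|S|}.$$

**Proof.** If $\nu=o(\log k)$, then (A.4) shows that there are eventually no admissible sets. So assume $\log k\lesssim\nu=O(k^{1/3})$. Fix $\epsilon\in(0,1/10)$ with $\Lambda_n<1-4\epsilon$ eventually. Write $s=|S|$, and let $\mathbb E_a$ denote expectation when the edges inside $S$ have probabilities $aW_iW_j$. Thus $g(S)=\mathbb E_a[L_S;\mathcal E_S]$.

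*Case 1: $a=O(b)$.* Here $\nu\asymp\log k$, so by (A.5) admissible sets have $x_S\ge x_1$ for a constant $x_1>0$. Let
$$\mathcal E_S=\{L_S\le k^{(1-2\epsilon)s}\}.$$
Then $g(S)\le k^{(1-2\epsilon)s}$, which gives (b).

For (a), take a constant $\bar r\ge1$ with $r\le\bar r$. For $t\in(0,1)$, let $f_t(y)=y^{1+t}-1-(1+t)(y-1)$. Concavity of $y^t$ gives $f_t(y)\le t(y-1)^2$. Comparing second derivatives gives $f_t\le t(1+t)\bar r^{\,t}h$ on $[0,\bar r]$. The factor of $\mathbb E_aL_S^t$ that belongs to the pair $ij$ is
$$
1+p_{ij}f_t(r)+(1-p_{ij})f_t\Big(\frac{1-rp_{ij}}{1-p_{ij}}\Big)\le1+(1+o(1))\,t(1+t)\bar r^{\,t}\,p_{ij}h(r),
$$
where we used $p_{ij}\le\zeta$ and $(r-1)^2=O(h(r))$.

By Proposition A.6(b), w.h.p. every admissible subset of a community has $W(S)^2\le(1+o(1))\Gamma ms$. Since $ph(r)=D(a,p)$, for such sets
$$
\log\mathbb E_aL_S^t\le(1+o(1))\,t(1+t)\bar r^{\,t}\Lambda_n\,s\log k\le t(1-3\epsilon)\,s\log k,
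$$
provided $t$ is a small enough constant. By Markov's inequality, $\mathcal E_S$ fails with conditional probability at most $k^{-t\epsilon x_1m}$. The communities have at most $k4^m$ subsets in total, so a union bound proves (a).

*Case 2: $a/b\to\infty$.* We have $\varrho_n\le(1-4\epsilon)\rho_0$, and hence $c=O(\rho_0)$ by Lemma A.3(a). Put
$$\rho=\max\{(1-3\epsilon)\rho_0,\ 5/2\},\qquad\mathcal E_S=\{e(S)\le\rho s\}.$$
Note that $\rho\asymp\rho_0$.

By (A.4), admissible sets satisfy $\sum_SW_i^2\le M_1\sqrt{ms}$. By Proposition A.7(a) and (A.5), the probability that $\mathcal E_S$ fails for an admissible subset of a community with $s\le x_0m$ is at most $k\sum_{s\ge s_*}x_0^{s/8}+o(1)$. This tends to zero because $s_*\gg\log k$.

For larger sets, take $\rho'=\rho-\epsilon\rho_0\ge\varrho_n$ in Proposition A.7(b). Then $\Psi_1=0$ with probability at least $1/2$, so $\max_j\Psi_j=o_P(\rho m)$. Hence w.h.p. every subset of a community with $s>x_0m$ has $e(S)\le\rho's+o(\rho m)\le\rho s$. This proves (a).

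For (b), note that $L_S\le r^{e(S)}$. Also $ra\le2\beta$ for large $n$, so $r\,\mathbb E_ae(S)\le s\sigma(S)$. For every $z\ge1$,
$$
g(S)\le z^{\rho s}\,\mathbb E_a(r/z)^{e(S)}\le z^{\rho s}e^{s\sigma(S)/z}.
$$
Take $z=\sigma(S)$, and use (A.4) and $\rho\ge2$. Together with the trivial bound $g(S)\le r^{\rho s}$, this gives
$$
g(S)^{1/s}\le\min\{e(M_1\nu)^\rho x_S,\ r^\rho\}.
$$
Along a subsequence, one of three possibilities holds.

- If $\rho=5/2$, the first bound is $O(k^{5/6})x_S$.
- If $\rho=(1-3\epsilon)\rho_0$ is bounded, then $c=O(1)$ and $\nu=O(r)$. The first bound is then $O(k^{1-3\epsilon})x_S$.
- If $\rho_0\to\infty$, then $r=k^{o(1)}$ and $c=O(\log k)$, so $\nu=k^{o(1)}$. By (A.5), $x_S\ge k^{-o(1)}$, while the second bound equals $k^{1-3\epsilon}$.

In each case $g(S)^{1/s}\le k^{1-\epsilon}x_S$ for large $n$. ∎
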